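# Home advantage and the assignment of venues in cardinal paired comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of the merits in a paired comparison graph is biased when a home advantage is left out of the model. We ask how small the bias can be made by choosing who hosts each game. On every connected graph the hosts can be chosen so that, for all pairs at once, the bias is at most the home advantage times the effective resistance. It is then of the order of the variance rather than the standard deviation. This is optimal within a factor of two on every graph with a vertex of odd degree. Requiring the home and away counts of each of the $K$ items to differ by at most one can cost a factor of order $\log K$, and never more. When the pairs that meet have small resistance, the worst-case share of items that must be exempted from this rule decays exponentially in the factor tolerated. The proof rests on an extension theorem for harmonic functions on networks.

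## 1 Introduction

Paired comparisons are seldom symmetric: one team plays at home, one product is tasted first, one sample on a microarray receives the red dye. Let $\mathcal V=\{1,\ldots,K\}$, $K\ge2$, be a set of items in which $i$ and $j$ play $n_{ij}$ games, and suppose that

$$Y_{ijk}=\mu_i-\mu_j+\beta x_{ijk}+\epsilon_{ijk}.\tag{1}$$

Here $x_{ijk}$ is $1$ if $i$ hosts the game and $-1$ if $j$ does. The errors are IID with mean zero and variance $\sigma^2>0$. In matrix form $Y=M\mu+\beta x+\epsilon$, where a game between $i<j$ contributes the row $d_{ij}^\top=(e_i-e_j)^\top$ to $M$. The comparison graph $\mathcal G=(\mathcal V,\mathcal E)$ is assumed connected. It has $n$ games, degrees $n_i$ and Laplacian $N=M^\top M$.

Singh, Iliopoulos and Davidov (2024) studied the least squares estimator (LSE) $\widehat\mu=N^+M^\top Y$, which omits the covariate. Put

$$s=M^\top x,\qquad u=N^+s,\qquad R_{ij}=d_{ij}^\top N^+d_{ij}.$$

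Thus $s_i$ is the number of home games of $i$ less the number of its away games, and $R_{ij}$ is the effective resistance. Under (1),

$$\operatorname{Bias}(\widehat\mu_i-\widehat\mu_j)=\beta(u_i-u_j),\qquad \operatorname{Var}(\widehat\mu_i-\widehat\mu_j)=\sigma^2R_{ij}.\tag{2}$$

Those authors observe that the bias vanishes when the games of each pair are split evenly. Their Theorem 4.3 shows, for fixed $K$ and under regularity conditions, that it is negligible when $s=o(\sqrt n)$. They take the covariate as given, although venues are usually chosen by an organizer. Moreover, in their large graphs $n_{ij}\le1$, so no pair can be split evenly. This suggests a question: *given an arbitrary list of games, how well can the venues be assigned?*

The closest earlier work concerns two-colour microarrays. Kerr and Churchill (2001) considered graphs with even degrees, on which an Euler tour gives $s=0$. Bailey (2007), who included the dye effect in the model, argued that each treatment need not receive both colours equally often, and recommended bipartite graphs for odd replication. For Bradley–Terry models, the risk bounds of Alsan, Prasad and Tan (2017) support an even split within each pair. In graph theory, Nash-Williams (1960) showed that one orientation can preserve half of every local edge connectivity, rounded down, while keeping all $|s_i|\le1$. Our results may be read as an electrical counterpart of that theorem. We know of no earlier bound on $u$ of the order of $R$ that is valid for all graphs. The contributions are as follows.

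1. The smallest attainable value of $\max_{i\ne j}|u_i-u_j|/R_{ij}$ is determined within a factor of two for every graph. It is zero if all degrees are even, and lies in $(1/2,1]$ otherwise.
2. Under the customary rule $|s_i|\le1$, its worst case over graphs on $K$ items is of exact order $\log K$.
3. Under a condition on the resistances, achieving the value $\lambda$ requires exempting at most $CKe^{-c\lambda}$ items from that rule. The exponential form cannot be improved.

Section 2 treats unrestricted assignments, Section 3 treats balanced and nearly balanced ones, and Section 4 treats general covariates. Section 5 contains a discussion. The proofs are given in the Supplement.

## 2 Optimal assignments: bias and inference

An *assignment* is a vector $x\in\{-1,1\}^n$. It is *equitable* if $|s_i|\le1$ for all $i$. Its *bias ratio* is

$$\rho(x)=\max_{i\neq j}\frac{|u_i-u_j|}{R_{ij}}.$$

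Two obvious methods of assignment perform poorly. Tossing a coin for each game gives $\mathbb E(u_i-u_j)^2=R_{ij}$, which inflates every mean squared error by the factor $1+\beta^2/\sigma^2$. An arbitrary equitable assignment may do worse.

**Example 2.1.** Two divisions of $r\ge3$ teams, $r$ odd, each play a round robin. Every team also plays one game against the other division. Balance the games within each division, and let the first division $A$ host all the rest. This assignment is equitable and $s=N1_A$, so every difference between the divisions has bias $\beta$. The eigenvalues of $N$ are $0$, $2$, $r$ and $r+2$, and the spectral decomposition gives $R_{ij}\le3/r$. Hence the variances vanish as $r\to\infty$, but the LSE is inconsistent.

Call an assignment *optimal* if it minimizes

$$J(x)=s^\top N^+s=n\cos^2\phi,$$

where $\phi$ is the angle between $x$ and $\operatorname{im}(M)$. This is the principal angle in the conditions of Singh et al. (2024). When $\beta$ is estimable and is fitted, its estimator has variance $\sigma^2/(n-J(x))$. So these assignments are also the best ones for estimating $\beta$.

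**Theorem 2.1.** *Let $\mathcal G$ be connected.*

1. *Every optimal assignment satisfies $|u_i-u_j|\le R_{ij}$ for all $i,j$, and $\sum_i|s_i|\le2K-2$.*
2. *If all degrees are even then $\min_x\rho(x)=0$. Otherwise*
$$\frac{K}{2K-2}\le\min_x\rho(x)\le1.$$

*The upper bound is attained by simple trees. The lower bound is attained by the complete bipartite graph with two parts of the same odd size.*

Minimizing a single quadratic form therefore controls all the differences, each on its own scale. The proof gives a local search which reaches $\rho(x)\le1+\eta$ in at most $n^2/(4\eta)$ steps, each taking polynomial time.

**Corollary 2.1.** *Under an optimal assignment, $\widehat\mu_i-\widehat\mu_j$ has mean squared error at most $\sigma^2R_{ij}+\beta^2R_{ij}^2$. If $\gamma=\mathbb E|\epsilon_{ijk}|^3/\sigma^3<\infty$, then*

$$\sup_t\left|\mathbb P\left(\frac{\widehat\mu_i-\widehat\mu_j-(\mu_i-\mu_j)}{\sigma\sqrt{R_{ij}}}\le t\right)-\Phi(t)\right|\le\left(\gamma+\frac{|\beta|}{\sigma}\right)\sqrt{R_{ij}}.$$

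Consequently the covariate can be ignored for every difference whose variance tends to zero, whatever the topology and however fast $K$ grows. For pairs with $R_{ij}>1$, a different assignment gives a better bound.

**Proposition 2.1.** *Every connected graph has an assignment with $|u_i-u_j|\le1$ for all $i,j$.*

By contrast, both equitable assignments of a simple path have $|u_1-u_K|=K-1$.

## 3 Equitable and nearly equitable assignments

An organizer may insist on an equitable assignment. In the theorem of Nash-Williams this requirement costs nothing. Here it has a price.

**Theorem 3.1.**

1. *Every connected graph has an equitable assignment with $\rho(x)\le512\log_2K$.*
2. *For every $K\ge3^7$ and every odd $w\ge1$, there is a connected graph on $K$ items with $n_{ij}\in\{0,w,2w\}$ and the following property. Under every equitable assignment, some $(i,j)\in\mathcal E$ satisfies*
$$|u_i-u_j|\ge\frac{\log_3K}{99\,n_{ij}}\ge\frac{\log_3K}{99}R_{ij}.$$

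Take $w$ of order $\sqrt{\log K}$ in Part 2. Every equitable assignment then leaves a pair of opponents whose variance tends to zero and whose bias tends to infinity. Under an optimal assignment, the bias tends to zero uniformly over all pairs of opponents.

We next ask how many exceptions to the rule are needed. Define the *excess* by

$$\operatorname{ex}(x)=\sum_i\lfloor|s_i|/2\rfloor .$$

It vanishes exactly for equitable assignments, and it is at least the number of items with $|s_i|\ge2$.

**Condition 3.1.** The tolerated ratio $\lambda\ge1$ satisfies $\lambda R_{ij}\le1$ for all $(i,j)\in\mathcal E$.

The condition says that the bias tolerated between two opponents does not exceed the home advantage itself. It holds, for example, if all pairs that meet do so at least $\lambda$ times.

**Theorem 3.2.**

1. *Under Condition 3.1 there is an assignment with*
$$\rho(x)\le\lambda\qquad\text{and}\qquad\operatorname{ex}(x)\le64K\,2^{-\lambda/512}.$$
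2. *For every $K$ and $\lambda\ge1$, there is a graph on $K$ items satisfying Condition 3.1 on which every assignment with $\rho(x)\le\lambda$ has at least $\lfloor3^{-43\lambda}K\rfloor$ items with $|s_i|\ge2$.*

Within this class, exempting one percent of the items thus gives a bound on the ratio that does not depend on $K$.

The proof settles most items equitably and repairs the remainder on a small set. The difficulty is that the repair must also work for pairs outside that set. The next theorem, which is of separate interest, makes this possible. For $f\in\mathbb R^K$ and $S\subseteq\mathcal V$ write

$$\|f\|_S=\max_{a\ne b\in S}\frac{|f_a-f_b|}{R_{ab}},$$

with value zero if $|S|=1$. In particular $\rho(x)=\|u\|_{\mathcal V}$. Say that $f$ is *harmonic off $S$* if $Nf$ vanishes outside $S$.

**Theorem 3.3.** *Every nonempty $A\subseteq\mathcal V$ is contained in a set $S$ with $|S|\le2|A|$ such that*

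$$\|f\|_{\mathcal V}\le1781\,\|f\|_S\qquad\text{for every } f \text{ harmonic off } S.$$

*The same holds for connected graphs with arbitrary nonnegative edge weights.*

On a tree one would add to $A$ the branch points of the subtree it spans. Theorem 3.3 says that every network has an equally small substitute for these points.

## 4 General covariates

The advantage may vary from game to game, for example with the distance travelled, and some games may be played on neutral ground. Let game $g$ have a known magnitude $z_g\in[0,1]$, so that its covariate is $z_gx_g$. Then (2) holds with $s=M^\top\operatorname{diag}(z)x$, and $\rho(x)$ is defined as before.

**Theorem 4.1.** *For every connected graph and every $z\in[0,1]^n$, some assignment has $\rho(x)\le512(1+\log_2K)$. For $K=4\cdot3^k+1$, $k\ge1$, there are a connected graph and $z\in\{0,1\}^n$ for which every assignment has $\rho(x)\ge k/12$.*

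Prescribing neutral venues for some games can therefore increase the unavoidable bias ratio without bound.

## 5 Discussion

An analyst who knows the venues and trusts model (1) can remove the bias by fitting $\beta$, provided it is estimable. The results above concern ratings computed without that adjustment. They show that the organizer can protect such ratings, using the same assignment that is best for estimating $\beta$. The constants in Theorem 2.1 are sharp. Those in Sections 3 and 4 have not been optimized, and these results describe orders of growth.

Three questions remain open.

1. **Weakly connected graphs.** Condition 3.1 is used only to ensure that the repaired vector $s$ comes from an assignment. We do not know whether it can be dropped.
2. **Individual imbalance.** Theorem 3.2 controls the total excess. We do not know whether $\rho(x)$ and $\max_i|s_i|$ can always be bounded simultaneously by absolute constants.
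3. **Binary outcomes.** In a Bradley–Terry model the relevant Laplacian depends on the unknown merits, so one assignment would have to serve a family of networks.

## A Supplement

### Preliminaries on networks

A network is a connected graph with weights $c_{ab}\ge0$, Laplacian $L$ and resistances $R_{ab}=d_{ab}^\top L^+d_{ab}$. The comparison graph is the network with $c_{ab}=n_{ab}$. Let $(X_t)$ be the random walk with steps proportional to the weights, and let $T_S\ge0$ be its first time in a nonempty set $S$. We use the following standard facts (Lyons and Peres 2016; Dörfler and Bullo 2013).

**(N1)** $R$ is a metric. For $a\ne b$ we have $1/L_{aa}\le R_{ab}\le1/c_{ab}$ and $(f_a-f_b)^2\le R_{ab}f^\top Lf$.

**(N2)** If $f$ is harmonic off $S$ then $f_v=\mathbb E_vf(X_{T_S})$. In particular, $L^+d_{ab}$ has its maximum at $a$ and its minimum at $b$, and these differ by $R_{ab}$.

**(N3)** *Eliminating* a vertex $i$ means deleting it and adding $c_{ia}c_{ib}/L_{ii}$ to each remaining weight $c_{ab}$. Eliminating all vertices outside $S$, in any order, gives the *reduced network* on $S$, with weights $c^S_{ab}$ and Laplacian $L^S$. Reduction preserves resistances and hitting probabilities among the retained vertices. If $f$ is harmonic off $S$ then $L^S(f|_S)=(Lf)|_S$.

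**(N4)** Put $D_S(a)=\sum_{b\in S}c^S_{ab}R_{ab}$ for $a\in S$. Foster's identity states that $\sum_{a\in S}D_S(a)=2|S|-2$.

If $f$ is harmonic off $S$, then (N3) gives $|(Lf)_a|\le D_S(a)\|f\|_S$ for $a\in S$. By (N4),

$$\sum_a|(Lf)_a|\le(2|S|-2)\|f\|_S.\tag{3}$$

We direct each game from its host to its visitor. Note that $s_i\equiv n_i\pmod 2$ for every assignment.

### Proof of Theorem 2.1

We use reversals of directed paths and directed cuts. These operations appear in the work of Gioan (2007) and Backman (2017), and the underlying lattice structure is described by Greene (2013).

Suppose that $u_i-u_j>R_{ij}$, and let $A$ be the set of items reachable from $i$ by directed paths. If $j\notin A$, then all of the $c\ge1$ games between $A$ and its complement are directed into $A$. Hence $1_A^\top s=-c$ and $1_A^\top N1_A=c$. Reversing these games replaces $s$ by $s+2N1_A$. This changes $J$ by

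$$4\cdot1_A^\top s+4\cdot1_A^\top N1_A=0.$$

It also increases $u_i-u_j$ by $2$ and strictly enlarges the set reachable from $i$.

After at most $K-1$ such reversals there is a directed path from $i$ to $j$. Reversing it subtracts $2d_{ij}$ from the current $s$. This changes $J$ by $4R_{ij}$ minus four times the current value of $u_i-u_j$. The resulting assignment $x'$ therefore satisfies, in terms of the original $u$,

$$J(x')\le J(x)-4(u_i-u_j-R_{ij})<J(x).\tag{4}$$

So an optimal assignment has $\rho(x)\le1$. Inequality (3) with $S=\mathcal V$ then gives $\sum_i|s_i|\le2K-2$. Since $0\le J\le n$ and $R_{ij}\ge1/n$, inequality (4) also yields the step count stated after the theorem.

If all degrees are even, directing the games along an Euler tour gives $s=0$. Otherwise every assignment has $s\ne0$, and the support $S$ of $s$ has at least two points. As $s$ is integral, (3) gives

$$|S|\le\sum_i|s_i|\le(2|S|-2)\rho(x).$$

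Hence $\rho(x)\ge|S|/(2|S|-2)\ge K/(2K-2)$.

On a simple tree $M$ has rank $n$, so $Mu=x$ and $|u_i-u_j|=1=R_{ij}$ on every edge.

On the complete bipartite graph with parts of odd size $r$, direct a perfect matching from left to right. The remaining degrees are even, so the other games can be directed along cycles. Then $s=\pm1$ and $u=\pm1/(2r)$ on the two parts. By symmetry and (N4), every edge has resistance $(2r-1)/r^2$. Thus $\rho(x)=r/(2r-1)=K/(2K-2)$. ∎

### Proof of Corollary 2.1

The first claim follows from (2). The estimation error equals $\beta(u_i-u_j)+\theta^\top\epsilon$, where $\theta=MN^+d_{ij}$. We have $\sum_g\theta_g^2=R_{ij}$, and $|\theta_g|\le R_{ij}$ by (N2).

By the Berry–Esseen inequality, whose constant may be taken to be one, the distribution function of the standardized noise is within

$$\gamma\sum_g|\theta_g|^3/R_{ij}^{3/2}\le\gamma\sqrt{R_{ij}}$$

of $\Phi$. The standardized bias is at most $|\beta|\sqrt{R_{ij}}/\sigma$ in absolute value, and $\Phi$ is 1-Lipschitz. ∎

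### Proof of Proposition 2.1

Gallai's theorem (Lovász 1979, Problem 5.17) states that the vertices of any simple graph can be split into two sets, one possibly empty, each inducing a subgraph with even degrees. Apply it to the graph of pairs with odd $n_{ij}$, and call the sets $A$ and $A^c$. The games within each set can be directed along cycles. Let $A$ host all the others. Then $s=N1_A$, so $u$ differs from $1_A$ by a constant. ∎

### Proof of Theorem 3.1

Two published results and four lemmas are needed.

**Stable committees** (Jiang, Munagala and Wang 2020). *Suppose finitely many voters, of total weight $W$, each rank a finite set of candidates. For every integer $r\ge1$ there is a nonempty set $S$ of at most $r$ candidates with the following property. For every candidate $i$, the voters who rank $i$ strictly above all members of $S$ have weight at most $32W/r$.*

This is their theorem on 32-approximately stable committees, specialized to rankings. Real voter weights follow by replication and rational approximation, since there are finitely many possible sets $S$.

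**Three permutations** (Newman and Nikolov 2011, Theorem 1; Newman, Neiman and Nikolov 2012). *For $q=3^k$, $k\ge1$, there are permutations $\pi_1,\pi_2,\pi_3$ of $\{1,\ldots,q\}$ such that every $\chi\in\{-1,1\}^q$ satisfies*

$$\max_{a,t}\Big|\sum_{t'\le t}\chi(\pi_a(t'))\Big|\ge k/3+1.$$

**Lemma A.1.** *Let $\nu\ge0$ be a measure of total mass $W$ on a network, and let $r\ge1$ be an integer. There is a nonempty set $S$ with $|S|\le r$ such that, for every vertex $i$,*

$$\sum_v\nu(v)\,\mathbb P_v(T_i<T_S)\le32W/r.$$

**Proof.** Let the walk rank the vertices in the order of their first visits. Give each ranking the weight $\sum_v\nu(v)\mathbb P_v(\text{that ranking})$, and take a stable committee. ∎

Let $G_S$ be the inverse of the principal submatrix of $L$ indexed by the complement of $S$, extended by zeros to all vertices.

**Lemma A.2.** *For all $i\ne j$ and all $v$,*

$$|G_S(i,v)-G_S(j,v)|\le R_{ij}\,\mathbb P_v(T_{\{i,j\}}<T_S).$$

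**Proof.** The vector $f=G_Sd_{ij}$ vanishes on $S$ and is harmonic off $S\cup\{i,j\}$. By (N2) and symmetry, $G_S(i,j)\le\min\{G_S(i,i),G_S(j,j)\}$. Hence $f_i\ge0\ge f_j$.

Also $f^\top Lf=f_i-f_j$, so (N1) gives $f_i-f_j\le R_{ij}$. Thus $|f_i|,|f_j|\le R_{ij}$, and the claim follows from (N2). ∎

Call a coordinate of $\xi\in[-1,1]^m$ *fractional* if it lies in $(-1,1)$. The next lemma follows the linear-algebraic rounding scheme that Bohus (1990) used for permutations. The set from Lemma A.1 takes the place of a partition into short intervals.

**Lemma A.3.** *Let $b_1,\ldots,b_m$ be vectors of the form $zd_{ab}$ with $|z|\le1$. Suppose $\xi\in[-1,1]^m$ has $F$ fractional coordinates. Then some $\xi'\in[-1,1]^m$ has at most $F/2$ fractional coordinates and satisfies*

$$\Big\|N^+\sum_l(\xi_l'-\xi_l)b_l\Big\|_{\mathcal V}\le512.$$

**Proof.** Assume $F\ge1$. For each fractional index $l$, put a unit mass on each of the two endpoints of $b_l$. The resulting measure $\nu$ has mass $2F$. Lemma A.1 with $r=\lfloor F/2\rfloor+1$ gives a set $S$ with

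$$\sum_v\nu(v)\mathbb P_v(T_i<T_S)\le128\qquad\text{for all } i.$$

Let $\xi'\in[-1,1]^m$ differ from $\xi$ only in the fractional coordinates, and put $y=\sum_l(\xi'_l-\xi_l)b_l$. The vector $NG_Sy-y$ is supported on $S$ and sums to zero. Hence the requirement $NG_Sy=y$ amounts to at most $|S|-1\le F/2$ linear equations in $\xi'$. They hold at $\xi'=\xi$, so they define a nonempty polytope. Take $\xi'$ to be one of its vertices. Then $\xi'$ has at most $F/2$ fractional coordinates.

Now $N^+y$ differs from $G_Sy$ by a constant, and $|y_v|\le2\nu(v)$. By Lemma A.2,

$$|d_{ij}^\top N^+y|\le2R_{ij}\sum_v\nu(v)\{\mathbb P_v(T_i<T_S)+\mathbb P_v(T_j<T_S)\}\le512R_{ij}.\qquad∎$$

For the lower bounds, let $q=3^k$ and $\ell=6q^3$. Define a graph $\mathcal H_k$ as follows.

- There are a root $o$ and three *legs* $v_{a,1},\ldots,v_{a,q},v_{a,q+1}=o$, for $a=1,2,3$.
- Items $v_{a,t}$ and $v_{a,t+1}$ play once if $t$ is odd and twice if $t$ is even.
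- There are $q$ *sources*, labelled $1,\ldots,q$. For every $a$ and $t\le q$, source $\pi_a(t)$ is joined to $v_{a,t}$ by a path of $\ell$ single games through new items.

Apart from the root there are $q+18q^4<3^{4k+3}$ items. Among them the sources have degree three, and all others have even degree. Let $w\mathcal H_k$ be the graph in which every game is repeated $w$ times.

**Lemma A.4.** *Let $w$ be odd. Suppose $\mathcal G$ contains a copy of $w\mathcal H_k$ that meets the rest of the graph only at its root. If $|s_v|\le1$ at every non-root item of the copy, then some edge $(i,j)$ of the copy has $n_{ij}|u_i-u_j|\ge k/9$.*

**Proof.** By parity, $s$ takes values $\chi(r)\in\{-1,1\}$ at the sources and vanishes at the other non-root items. Call $n_{ij}(u_i-u_j)$ the current from $i$ to $j$. Since $Nu=s$, the net current leaving an item $v$ is $s_v$.

We first show that every current in the copy is at most $q$. If $u_i>u_j$, split the copy into $\{v:u_v\ge u_i\}$ and its complement. All currents across this cut have the same direction. Their total is the absolute sum of $s$ over the side not containing $o$, and this is at most $q$.

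It follows that $w|u_v-u_o|\le q^2$ on the legs. The path from a source $r$ to a leg item $v$ carries the constant current $w(u_r-u_v)/\ell$. So the three currents leaving $r$ differ pairwise by at most $2q^2/\ell=1/(3q)$. They sum to $\chi(r)$, and hence each is within $1/(3q)$ of $\chi(r)/3$.

The current from $v_{a,t}$ to $v_{a,t+1}$ is the sum of the path currents entering $v_{a,1},\ldots,v_{a,t}$. It is therefore within $1/3$ of $\frac13\sum_{t'\le t}\chi(\pi_a(t'))$. For some $a$ and $t$ its absolute value is at least

$$\tfrac13(k/3+1)-\tfrac13=k/9.\qquad∎$$

**Proof of Theorem 3.1.** For Part 1 we may assume that some degree is odd. Pair the items of odd degree by auxiliary edges, take an Euler tour, and delete the auxiliary edges. This splits the games into $m\le K/2$ trails. Their endpoints $a_1,b_1,\ldots,a_m,b_m$ are the items of odd degree, each occurring once. For any $\xi\in\{-1,1\}^m$, directing the trails accordingly gives an equitable assignment with $s=\sum_l\xi_ld_{a_lb_l}$.

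Start from $\xi=0$ and apply Lemma A.3 $h$ times. We obtain $\xi\in[-1,1]^m$ and $y=\sum_l\xi_ld_{a_lb_l}$ such that

$$\|N^+y\|_{\mathcal V}\le512h,\qquad\#\{l:|\xi_l|<1\}\le K2^{-h-1}.\tag{5}$$

For $h=\lfloor\log_2K\rfloor$ no fractional coordinate remains. This proves Part 1.

For Part 2 let $k=\lfloor(\log_3K-3)/4\rfloor\ge1$. Take $w\mathcal H_k$ and add items until there are $K$ in all, each new item playing $w$ games against the root. Since $\log_3K<4k+7\le11k$, Lemma A.4 gives the first inequality. The second follows from (N1). ∎

### Proof of Theorem 3.3

For $i\notin S$ write $S+i=S\cup\{i\}$ and $D(i\mid S)=D_{S+i}(i)$. We will show that $D(i\mid S)$ controls harmonic extension, and then choose $S$ with the help of the functional

$$\Psi(S)=\sum_{\{a,b\}\subseteq S}c^S_{ab}R_{ab}^2.$$

The quantity $1-D_S(a)/2$ is the resistance curvature of Devriendt and Lambiotte (2022). We claim no novelty for its transformation rule (6).

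**Lemma A.5.** *For $a\in S\subseteq U$,*

$$D_S(a)-2=\sum_{v\in U}(D_U(v)-2)\,\mathbb P_v(X_{T_S}=a).\tag{6}$$

*For $i\notin S$, put $D=D(i\mid S)>0$ and $r=1/L^{S+i}_{ii}$. Then*

$$rD(2-D)\le\Psi(S+i)-\Psi(S)\le rD(4-D).\tag{7}$$

**Proof.** Work in the reduced network on $S+i$, with weights $c$ and Laplacian $L$. Let $\mathbb E$ denote expectation over independent $a,b\in S$ with law $\omega_a=rc_{ia}$, and let $\mathbb E_b$ denote expectation over $b$ alone. Then $\mathbb ER_{ia}=rD$.

Put $g_{ab}=d_{ai}^\top L^+d_{bi}$. We have

$$R_{ab}=R_{ia}+R_{ib}-2g_{ab},\qquad0\le g_{ab}\le R_{ia},\qquad\mathbb E_b\,g_{ab}=r.$$

The inequalities follow from (N2). The last identity follows from $\sum_bc_{ib}d_{bi}=-Le_i$ and $d_{ai}^\top e_i=-1$.

By (N3), for each $a\in S$,

$$D_S(a)-D_{S+i}(a)=c_{ia}(\mathbb E_bR_{ab}-R_{ia})=\omega_a(D-2).$$

This is (6) for $U=S+i$. The general case follows by eliminating one vertex at a time and using the strong Markov property.

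Next, expanding the square gives

$$\mathbb ER_{ab}^2=2\mathbb ER_{ia}^2+2r^2D^2-8r^2D+4\mathbb Eg_{ab}^2.$$

Therefore, by (N3) again,

$$\Psi(S+i)-\Psi(S)=\frac1r\Big(\mathbb ER_{ia}^2-\frac12\mathbb ER_{ab}^2\Big)=rD(4-D)-\frac2r\,\mathbb Eg_{ab}^2.$$

Finally $0\le\mathbb Eg_{ab}^2\le\mathbb E(R_{ia}g_{ab})=r^2D$, which proves (7). ∎

**Lemma A.6.** *Suppose that $B\ge0$ and $D(v\mid S)\le B$ for every vertex $v\notin S$ of a network with vertex set $\mathcal V$. Then $\|f\|_{\mathcal V}\le(2B+5)\|f\|_S$ for every $f$ harmonic off $S$.*

**Proof.** If $\|f\|_S=0$ then $f$ is constant, so assume $\|f\|_S=1$. Since $R$ is a metric, the function $\bar f_v=\min_{a\in S}(f_a+R_{av})$ agrees with $f$ on $S$ and satisfies $\|\bar f\|_{\mathcal V}\le1$.

Fix $i\ne j$ and reduce the network to $U=S\cup\{i,j\}$. Let $v\in U\setminus S$. At most one vertex of $U$ lies outside $S+v$, and $D_U\ge0$. Hence (6) gives $D(v\mid S)\ge D_U(v)-2$, so $D_U(v)\le B+2$.

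The function $\delta=(f-\bar f)|_U$ vanishes on $S$. At each $v\in U\setminus S$ it satisfies

$$|(L^U\delta)_v|=|(L^U\bar f)_v|\le D_U(v)\le B+2.$$

In the reduced network we have $\delta=\sum_{v\in U\setminus S}G_S(\cdot,v)(L^U\delta)_v$, a sum of at most two terms. Lemma A.2 gives $|\delta_i-\delta_j|\le2(B+2)R_{ij}$. Adding $|\bar f_i-\bar f_j|\le R_{ij}$ completes the proof. ∎

**Proof of Theorem 3.3.** Let $U$ minimize $\Psi$ among all sets containing $A$. Neither adding a vertex nor deleting a vertex of $U\setminus A$ can lower $\Psi$. The two sides of (7) therefore give

$$D(i\mid U)\le4\quad(i\notin U),\qquad D_U(v)\ge2\quad(v\in U\setminus A).\tag{8}$$

The set $U$ may be large. However, $\nu(v)=D_U(v)-2$ defines a nonnegative measure on $U\setminus A$. By (N4) its mass is

$$-2+\sum_{a\in A}(2-D_U(a))\le2|A|.$$

Apply Lemma A.1 to $\nu$ in the reduced network on $U$, with $r=|A|$. Let $S$ be the union of $A$ and the set obtained. Then $A\subseteq S\subseteq U$ and $|S|\le2|A|$. Enlarging the absorbing set only lowers the probabilities in Lemma A.1.

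For $i\in U\setminus S$, apply (6) to $S+i\subseteq U$. The terms with $v\in A$ vanish, so

$$D(i\mid S)-2=\sum_{v\in U\setminus A}\nu(v)\,\mathbb P_v(T_i<T_S)\le64.$$

Now let $f$ be harmonic off $S$. By (N3), $f|_U$ is harmonic off $S$ in the reduced network on $U$. Lemma A.6 in that network, with $B=66$, gives $\|f\|_U\le137\|f\|_S$. In the full network $f$ is harmonic off $U$, so Lemma A.6 and (8) give $\|f\|_{\mathcal V}\le13\|f\|_U$. Since $13\cdot137=1781$, the theorem follows. ∎

### Proof of Theorem 3.2

*Part 1.* If $\lambda<2048$, the claimed bound on the excess is larger than $K$, and Theorem 2.1 suffices. That theorem also suffices if all degrees are even.

Otherwise take $\xi$ and $y$ from (5) with $h=\lfloor\lambda/512\rfloor-4\ge0$. Let $A$ be the set of endpoints of the trails with fractional $\xi_l$, so that $|A|\le K2^{-h}$. If $A$ is empty, we already have an equitable assignment with ratio at most $\lambda$. If not, take $S\supseteq A$ from Theorem 3.3.

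Consider the integer vectors $s$ that sum to zero, agree with $y$ outside $S$, and satisfy $s_i\equiv n_i\pmod2$ for all $i$. Such vectors exist, as is seen by rounding the remaining $\xi_l$ arbitrarily. Choose one that minimizes $(s-y)^\top N^+(s-y)$, and put $f=N^+(s-y)$.

Comparing $s$ with $s\pm2d_{ab}$ for $a,b\in S$ shows that $\|f\|_S\le1$. Moreover, $f$ is harmonic off $S$. By (5) and Theorem 3.3, the vector $u=N^+s$ satisfies

$$\|u\|_{\mathcal V}\le512h+1781\le\lambda.$$

We have $y_i=0$ when $n_i$ is even, and $|y_i|\le1$ when $n_i$ is odd. In both cases $\lfloor|s_i|/2\rfloor\le|s_i-y_i|/2$. Applying (3) to $f$ gives

$$\sum_i\lfloor|s_i|/2\rfloor\le|S|\le K2^{1-h}\le64K\,2^{-\lambda/512}.$$

It remains to realize $s$ by an assignment. By Condition 3.1, $Mu\in[-1,1]^n$. Hence the polytope

$$\{\zeta\in[0,1]^n:M^\top\zeta=(s+M^\top\mathbf 1)/2\}$$

contains $(Mu+\mathbf 1)/2$. The right-hand side of its equations is integral, by the parity of $s$. Since the incidence matrix $M$ is totally unimodular, the polytope has an integral vertex $\zeta$. Then $x=2\zeta-\mathbf 1$ is an assignment with $M^\top x=s$.

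*Part 2.* Let $k=\lfloor9\lambda\rfloor+1\le10\lambda$, and let $w\ge\lambda$ be odd. Join

$$\lfloor K/3^{4k+3}\rfloor\ge\lfloor3^{-43\lambda}K\rfloor$$

copies of $w\mathcal H_k$ at a common root. Add items until there are $K$, each playing $w$ games against the root. Condition 3.1 holds because $R_{ij}\le1/w$ on every edge.

If some copy had $|s_v|\le1$ at all of its non-root items, Lemma A.4 and (N1) would give $\rho(x)\ge k/9>\lambda$. So each copy contains a non-root item with $|s_v|\ge2$. ∎

### Proof of Theorem 4.1

Let $b_g$ be $z_g$ times the transpose of row $g$ of $M$. The polytope $\{\xi\in[-1,1]^n:\sum_g\xi_gb_g=0\}$ contains the origin. Each of its vertices has at most $K-1$ fractional coordinates. Starting from a vertex, $\lfloor\log_2K\rfloor+1$ applications of Lemma A.3 give the upper bound.

For the lower bound, modify $\mathcal H_k$ as follows. Take $\ell=1$, let consecutive leg items play $8q^3$ games, and add one game between each source and $o$. This graph has $4q+1$ items. Put $z_g=1$ on the added games and $z_g=0$ on all others.

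For any assignment, $s$ takes values $\chi(r)\in\{-1,1\}$ at the sources and vanishes at the other non-root items. As in Lemma A.4, every current is at most $q$. Hence $|u_v-u_o|\le1/(8q)$ on the legs. Each of the four currents leaving source $r$ is therefore within $1/(4q)$ of $\chi(r)/4$.

Summing along a suitable initial segment of a leg, we find an edge whose current has absolute value at least

$$\tfrac14(k/3+1)-\tfrac14=k/12.$$

By (N1), $\rho(x)\ge k/12$. ∎
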